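\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example 2.1 (Continued)}

\newcommand\R{\mathbb{R}}
\newcommand\D{\mathcal{D}}
\newcommand\M{\mathcal{M}}

\begin{document}
\title{Existence of Saturated Hierarchical Models by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given that every design identifies a saturated hierarchical polynomial model. The model is read off from the design matrix by counting repeated rows. The only algebraic fact used is that a non-zero polynomial of degree $k$ in one indeterminate has at most $k$ roots. For terms more general than monomials, this bound is shown to be necessary and sufficient. The proof is compared with earlier arguments, and an example shows that building a model degree by degree, in an arbitrary order within each degree, can stop short of saturation.
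\end{abstract}
\maketitle

\section{Introduction}

An experiment run at $n$ distinct settings of $r$ factors can estimate at most $n$ coefficients of a polynomial response. The polynomial is usually required to be hierarchical, so that each term is accompanied by all of its divisors. This requirement never reduces the number of coefficients that can be estimated: every design identifies some hierarchical model with $n$ terms. That statement is the main existence theorem of Godolphin and Grant~\cite[Theorem~3.3]{GG}.

The theorem entered experimental design through the Gr\"obner basis method of Pistone and Wynn~\cite{PW}. The simplest earlier proof known to us first shows by interpolation that the monomials span all functions on the design, and then extracts a basis along a monomial ordering. It goes back to Macaulay~\cite{Mac} and underlies the algorithm of M\"oller and Buchberger~\cite{MB}; see also de~Boor~\cite{dB}.

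For the lexicographic ordering, Cerlienco and Mureddu~\cite{CM} found a combinatorial description of the resulting basis. Further descriptions are due to Felszeghy, R\'ath and R\'onyai~\cite{FRR}, Lederer~\cite{Led} and M\'esz\'aros~\cite{Mes}. Two-level designs are treated in~\cite{ARS} and~\cite{ESS}, and a recent account for two factors is given by Aichinger and Hauser~\cite[Lemma~5.1]{AH}.

In that literature the combinatorics describes a basis already known to exist. We show that, if the description is taken as a definition, the existence theorem follows from it in a few lines, with no use of multivariate interpolation, ideals or monomial orderings. The model is not new: it is that of~\cite{CM}, in a form equivalent to the lex game of~\cite{FRR} and the downshifts of~\cite{Mes}. The passage to a leading coefficient in our proof is also a familiar device, used for instance by Schwartz~\cite{Sch}. The contribution is the direct proof that results from combining them.

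Terminology is fixed in \S\ref{s:def}, and the whole proof is in \S\ref{s:main}. In \S\ref{s:cond} we show that its one algebraic ingredient cannot be weakened. The earlier arguments are set beside it in \S\ref{s:comp}. One example runs through the paper.

\section{Designs and Models}\label{s:def}

A \emph{design} is a set $\D$ of $n\ge1$ distinct points of $\R^r$. Its \emph{design matrix} has these points as rows. The further assumptions of~\cite{GG}, that $n>1$ and that no factor is constant, will not be needed.

\begin{example}\label{ex}
Let $\mathcal H=\{\pm(1,0),\ \pm(0,1),\ \pm(1,1)\}$. This design has $n=6$ and $r=2$.
\end{example}

For $\alpha\in\mathbb Z_{\ge0}^r$, write $x^\alpha=x_1^{\alpha_1}\cdots x_r^{\alpha_r}$. We identify a monomial with its exponent, and write $\beta\le\alpha$ if $\beta_j\le\alpha_j$ for every $j$.

\begin{definition}
A \emph{model} is a finite set $\M\subset\mathbb Z_{\ge0}^r$. It is \emph{hierarchical} if $\alpha\in\M$ and $\beta\le\alpha$ imply $\beta\in\M$. It is \emph{identifiable} from $\D$ if $\sum_{\alpha\in\M}\theta_\alpha x^\alpha$ vanishes on $\D$ only when every $\theta_\alpha$ is zero. An identifiable model with $n$ terms is \emph{saturated}.
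\end{definition}

Thus identifiability says that the \emph{model matrix} $(p^\alpha)_{p\in\D,\,\alpha\in\M}$ has linearly independent columns. Following~\cite{GG}, a model with all three properties is called a \emph{HIS} model supported by $\D$.

\section{Existence of \emph{HIS} Models}\label{s:main}

The model is built from one operation: delete the first column of the design matrix, and keep one copy of each row that then occurs more than $k$ times. As usual, $\R^0$ is a single point, and a polynomial in no indeterminates is a constant.

\begin{definition}\label{d:model}
For a finite set $E\subset\R^s$, with $s\ge1$, and an integer $k\ge0$, let
\[
E_k=\{a\in\R^{s-1}: (t,a)\in E \text{ for more than $k$ values of } t\}.
\]
For a design $\D$ and $\alpha\in\mathbb Z_{\ge0}^r$, let $\D_\alpha=(\cdots(\D_{\alpha_1})_{\alpha_2}\cdots)_{\alpha_r}\subseteq\R^0$, and put
\[
\M(\D)=\{\alpha:\D_\alpha\ne\emptyset\}.
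\]
\end{definition}

\begin{theorem}\label{t:main}
Every design $\D$ supports a HIS model, namely $\M(\D)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: hierarchy.} The set $E_k$ can only grow when $E$ is enlarged or $k$ is lowered. Hence $\beta\le\alpha$ implies $\D_\beta\supseteq\D_\alpha$.

\smallskip\noindent
\textbf{Step 2: size.} If exactly $m$ points of $E$ have the form $(t,a)$, then $a$ lies in exactly $m$ of the sets $E_k$, those with $k<m$. Hence $\sum_k|E_k|=|E|$. Applying this $r$ times gives $|\M(\D)|=\sum_\alpha|\D_\alpha|=n$.

\smallskip\noindent
\textbf{Step 3: identifiability.} Suppose that a non-zero polynomial $f$ vanishes on $E$. Expand it in its first indeterminate:
\[
f(t,a)=g(a)\,t^k+\text{lower powers of }t,\qquad g\ne0.
\]
For $a\in E_k$, the polynomial $f(\,\cdot\,,a)$ has more than $k$ roots, so $g(a)=0$. Thus the non-zero polynomial $g$ vanishes on $E_k$.

Starting from $E=\D$ and applying this $r$ times, with successive degrees $\alpha_1,\dots,\alpha_r$, we reach the coefficient of $x^\alpha$ in $f$. It is a non-zero constant that vanishes on $\D_\alpha$, so $\D_\alpha$ is empty. Hence every non-zero polynomial vanishing on $\D$ has a term outside $\M(\D)$.
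\end{proof}

\begin{excont}
Deleting the first column of the design matrix of $\mathcal H$ leaves each of $-1,0,1$ twice. So $\mathcal H_0=\mathcal H_1=\{-1,0,1\}$, and $\mathcal H_k$ is empty for $k\ge2$. It follows that $\mathcal H_\alpha\ne\emptyset$ exactly when $\alpha_1\le1$ and $\alpha_2\le2$. The \emph{HIS} model is
\begin{equation}\label{e:hex}
\{1,\ x_2,\ x_2^2,\ x_1,\ x_1x_2,\ x_1x_2^2\}.
\end{equation}
\end{excont}

The interpolation property from which the earlier proofs start is now a consequence.

\begin{corollary}\label{c:int}
Every real function on $\D$ agrees with a polynomial of total degree less than $n$.
\end{corollary}

\begin{proof}
The model matrix of $\M(\D)$ is square with independent columns, so it is invertible. For $\alpha\in\M(\D)$, hierarchy gives $1+\sum_j\alpha_j\le\prod_j(1+\alpha_j)\le n$.
\end{proof}

\section{Conditions on the Terms of a Model}\label{s:cond}

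This section makes precise how little the proof uses. Let the $j$th factor range over a non-empty set $L_j\subseteq\R$, and let $\varphi_{j,0},\varphi_{j,1},\dots$ be arbitrary real functions on $L_j$. Define \emph{HIS} models as in \S\ref{s:def}, with $x^\alpha$ replaced by $\prod_j\varphi_{j,\alpha_j}(x_j)$. The bound on roots becomes the usual condition for a complete Chebyshev system:
\begin{itemize}
\item[(R)] for all $j$ and $k$, if $c_0\varphi_{j,0}+\dots+c_k\varphi_{j,k}$ has more than $k$ zeros in $L_j$, then $c_0=\dots=c_k=0$.
\end{itemize}

\begin{theorem}\label{t:R}
Condition \textup{(R)} is necessary and sufficient for every design $\D\subseteq L_1\times\dots\times L_r$ to support a HIS model. When it holds, $\M(\D)$ is such a model.
\end{theorem}

\begin{proof}
Assume (R). Steps 1 and 2 do not involve the functions. In Step 3, read ``non-zero polynomial'' as ``finite combination of products whose coefficients are not all zero''. When the first remaining factor is the $j$th, write $f(t,a)=\sum_{i\le k}g_i(a)\varphi_{j,i}(t)$, with $g_k$ non-zero in this sense. By (R), $g_k$ vanishes on $E_k$, and the argument ends as before.

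Conversely, suppose that a non-trivial combination of $\varphi_{j,0},\dots,\varphi_{j,k}$ vanishes at distinct $t_0,\dots,t_k\in L_j$. Let $\D$ consist of $k+1$ points at which $x_j$ takes these values and the other factors are fixed. In a hierarchical model with $k+1$ terms, every term has $\alpha_j\le k$. Each column of its model matrix is therefore a multiple of one of the vectors
\[
(\varphi_{j,i}(t_0),\dots,\varphi_{j,i}(t_k))^T,\qquad 0\le i\le k.
\]
These vectors are dependent, so the rank is at most $k$ and the model is not identifiable.
\end{proof}

For instance, (R) holds on $(0,\infty)$ for the powers $t^{\lambda_0},t^{\lambda_1},\dots$ with any distinct real exponents. This follows by induction on $k$, on dividing by $t^{\lambda_0}$ and applying Rolle's theorem. Hence the same set $\M(\D)$ serves for models in fractional powers, although a product of two terms then need not be a term.

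\section{Relation to Earlier Proofs}\label{s:comp}

\subsection{The proof by a monomial ordering}\label{s:ord}

Stripped of Gr\"obner terminology, the classical argument has four parts.
\begin{enumerate}
\item[(i)] Choose a well-ordering of the monomials that is preserved by multiplication.
\item[(ii)] For each design point, construct a product of linear factors that vanishes at the other design points but not at that one. Deduce that the monomials span the $n$-dimensional space of functions on $\D$.
\item[(iii)] Discard each monomial that agrees on $\D$ with a combination of earlier ones. The survivors are independent, and induction along the ordering shows that they span. So there are $n$ of them.
\item[(iv)] Multiply the relation for a discarded monomial by $x_j$. By (i), the product is discarded too, so the survivors form a hierarchical model.
\end{enumerate}

The term found in Step 3 is the lexicographic leading term of $f$, with $x_1\succ\dots\succ x_r$. Thus no member of $\M(\D)$ is discarded under that ordering. Since $|\M(\D)|=n$, it is exactly the lexicographic model, as stated in the introduction.

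\subsection{Selection degree by degree}

The proof in~\cite{GG} also seeks to avoid monomial orderings. At degree $q$, the candidates are the monomials whose proper divisors have all been accepted. They are tested in any order, and each is accepted if it is independent on $\D$ of those already accepted. The proof asserts that the accepted monomials then span, on $\D$, all monomials of degree at most $q$. This can fail.

\begin{excont}
Suppose that $a+bx_1+cx_2+dx_1^2+ex_2^2$ vanishes on $\mathcal H$. The points $\pm(1,0)$ and $\pm(0,1)$ give $b=c=0$ and $d=e=-a$, and the point $(1,1)$ then gives $a=0$. So, if the squares are tested before the interaction, the procedure accepts
\[
1,\ x_1,\ x_2,\ x_1^2,\ x_2^2.
\]
The only monomials that can be added while preserving hierarchy are $x_1x_2$, $x_1^3$ and $x_2^3$. All three are rejected, because on $\mathcal H$
\[
x_1x_2=x_1^2+x_2^2-1,\qquad x_1^3=x_1,\qquad x_2^3=x_2.
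\]
The procedure stops with five terms. By~\eqref{e:hex}, however, the monomials of degree at most three span a space of dimension six.
\end{excont}

The argument of~\cite{GG} therefore needs a restriction on the order of testing. A graded monomial ordering suffices, and returns us to \S\ref{s:ord}. The example also shows that the theorem cannot be proved just by taking a hierarchical identifiable model that is maximal under inclusion.

\subsection{Comparison between proofs}

The classical proof is already short, and the simplification lies mainly in what has to be known. The proof of Theorem~\ref{t:main} replaces parts (i)--(iv) by an inclusion of finite sets, a double count and the bound on roots. It constructs no interpolating polynomial, uses no property of an ordering of monomials, and needs no notion of span, basis or dimension. It never multiplies a relation by an indeterminate, which is why it carries over to Theorem~\ref{t:R}, where part (iv) is unavailable.

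The combinatorial treatments have the further aim of describing leading terms or Gr\"obner bases, and they build on the classical theory. Lederer~\cite{Led} constructs vanishing polynomials by interpolation and three nested inductions. M\'esz\'aros~\cite{Mes} derives the downshift formula from the recursion of~\cite{FRR}. For $r=2$, Aichinger and Hauser~\cite{AH} also count the set $\M(\D)$, but they construct a vanishing polynomial for each excluded monomial and quote the fact that the lexicographic model has $n$ terms. None of this is needed for existence.

The classical method keeps one advantage. With a graded ordering it gives a model of least possible degree, which $\M(\D)$ need not be. That property is not part of the statement of~\cite[Theorem~3.3]{GG}, which Theorem~\ref{t:main} proves in full.

\end{document}
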